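# Rigorous Inequalities between Configurational Entropy and Dynamical Heterogeneity for Reversible Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam and Gibbs proposed that a liquid of configurational entropy $s_c$ relaxes by moving about $1/s_c$ molecules at a time. We prove the lower bound in this proposal, with cooperativity measured by the peak $\chi_4^*$ of the four-point susceptibility. Every irreducible Markov dynamics of finitely many discrete variables, in equilibrium and in detailed balance, obeys $w^2\chi_4^*\ge c/s_c$. Here $w$ is the width of the relaxation on a logarithmic time axis. It is bounded under time–temperature superposition, and it cannot be dropped in general.

For finite-range models on $\mathbb Z^d$, it follows that the point-to-set length $\ell$ and the dynamical length $\xi_4$ satisfy $\ell\le Kw^2(2\xi_4+1)^d$. This answers a question of Montanari and Semerjian, and the exponent $d$ is optimal. For Glauber dynamics with bounded finite-range interactions in $d\ge2$, we also prove $\chi_4(t)\ge c\,(tC'(t))^2(\log t)^{1/(d-1)}$, where $C$ is the autocorrelation function.

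## 1 Introduction

There are two standard descriptions of cooperativity in glassy systems. The static one goes back to Adam and Gibbs [1]: when few amorphous states are available, only large regions can rearrange. Its modern form [2, 3] leads to the point-to-set length $\ell$. The dynamical one measures how much the overlap between the configurations at two times fluctuates. It leads to the four-point susceptibility $\chi_4(t)$ and its range $\xi_4$ [4, 5].

Montanari and Semerjian [6] gave the first description a rigorous basis by bounding the relaxation time above and below in terms of $\ell$ (see also [7]). They asked whether $\ell$ and $\xi_4$ are related in general. Simulations and experiments support a link between dynamical heterogeneity and configurational entropy [8, 9], although the two lengths can grow at very different rates [10].

The closest general result known to us is the bound of Berthier et al. [11, 12], which controls $\chi_4$ by the response of the correlation function to temperature or density. It rests on the fluctuations of a conserved quantity, so it does not apply to Glauber dynamics. It involves neither $s_c$ nor $\ell$.

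In this paper we prove that, up to explicit constants,

$$\ell\;\lesssim\;\frac1{s_c}\;\lesssim\;w^2\chi_4^*\;\lesssim\;w^2(2\xi_4+1)^d. \tag{1}$$

The factor $w$ counts, roughly, the decades of time over which the correlation function actually decays, so plateaus do not contribute to it. The outer inequalities concern finite-range models on $\mathbb Z^d$ and are elementary.

The middle inequality is our main result. It holds for any equilibrium distribution and any irreducible Markov dynamics in detailed balance with it, local or not. Its constant depends only on the overlap threshold used to define $s_c$. Thus a vanishing configurational entropy forces either $\chi_4^*$ or the width of the relaxation to diverge. We do not prove the Adam–Gibbs law for the relaxation time, nor an upper bound on cooperativity.

The intuition is as follows. Suppose that $Ns$ nats of information about a system of $N$ variables fix a finite part of the overlap. This part decays only when that information is lost. A reversible process loses it in at most about $Ns$ independent random steps, so the overlap should have relative fluctuations of at least $(Ns)^{-1/2}$.

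This is also the mechanism of thermodynamic uncertainty relations [13, 14]. Those relations, however, involve the entropy production of the whole configuration, which can be extensive however small $s$ is. The difficulty is to show that the remaining degrees of freedom cannot cancel the fluctuation. We do this by a positivity argument for matrix-valued observables. Its use of trace functions of a covariance matrix is akin to techniques from stochastic localization [15].

Section 2 contains the definitions and results, including a direct inequality between $\chi_4$ and time. Section 3 compares definitions of $s_c$, and Section 4 discusses optimality. The proofs are in Sections 5 to 7. The Appendices contain technical points and an extension to particles in the continuum.

## 2 Definitions and main results

### 2.1 Equilibrium distribution and dynamics

Let $V$ be a set of $N$ sites, $\mathcal X$ a finite alphabet, and $\mu$ any distribution on $\mathcal X^V$. The dynamics $x(t)$ is an irreducible continuous-time Markov chain on the support of $\mu$, started from $\mu$. Its rates satisfy

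$$\mu(x)\kappa(x,x')=\mu(x')\kappa(x',x).$$

Averages are denoted by $\langle\cdot\rangle$.

The model has *range $R\ge 1$ in dimension $d$* if $V\subset\mathbb Z^d$ and $\mu(x)\propto\prod_a\psi_a(x_{\partial a})$, where $\psi_a\ge0$ and each set $\partial a\subseteq V$ has diameter at most $R$. Here $R$ is an integer, and distances are in the sup norm. Quenched disorder and hard constraints are allowed.

### 2.2 Dynamical and static quantities

Let $q_i(t)=\mathbb I(x_i(t)=x_i(0))$ and $Q(t)=\sum_iq_i(t)$. Define

$$C(t)=\frac1N\sum_i\Big(\langle q_i(t)\rangle-\sum_{\alpha\in\mathcal X}\mu(x_i=\alpha)^2\Big),\qquad \chi_4(t)=\frac1N\operatorname{Var}Q(t).$$

Set $\chi_4^*=\sup_t\chi_4(t)$ and $\tau(\delta)=\inf\{t:C(t)\le\delta\}$. When $V\subset\mathbb Z^d$, the *dynamical length* $\xi_4$ is the least integer $r\ge0$ such that

$$\frac1N\sum_{|i-j|>r}\operatorname{Cov}(q_i(t),q_j(t))\le\frac{\chi_4^*}2\qquad\text{for all }t.$$

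A bar denotes the average over an exponential time of mean $\theta$:

$$\overline A(\theta)=\int_0^\infty A(t)\,e^{-t/\theta}\,\frac{dt}\theta .$$

The logarithmic slope $b(\theta)=-\theta\,\overline C{}'(\theta)$ is non-negative, and $\int_0^\infty b\,d\theta/\theta=C(0)\le1$. The *width* of the relaxation is

$$w(\delta)=\inf\Big\{\int_E\frac{d\theta}\theta\;:\;E\subseteq(0,\infty),\ \int_{E^c}b(\theta)\frac{d\theta}\theta\le\delta\Big\}.$$

Suppose that $C$ is a sum of a fixed number of decreasing steps of fixed shapes, for instance an exponential followed by a stretched exponential. Then $w(\delta)$ is bounded independently of the time scales of the steps, since one can take one interval for each step.

For any shape, if each variable is updated at rate at most one, then

$$w(\delta)\le\log_+\!\big(9\,\tau(\delta/3)/\delta^2\big). \tag{2}$$

Indeed $C(0)-\overline C(\theta)\le\theta$ and $\overline C(\theta)\le\delta/3+\tau(\delta/3)/\theta$, so the set $E=[\delta/3,\,3\tau(\delta/3)/\delta]$ is admissible.

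We turn to the statics. Let $X$ have law $\mu$. A *label* is any finite-valued random variable $Y$ jointly distributed with $X$. Put

$$s(Y)=\frac1N I(X;Y),\qquad G(Y)=\frac1N\sum_{i,\alpha}\operatorname{Var}\,\mathbb P(X_i=\alpha\mid Y),$$

where $I$ is the mutual information. The quantity $G(Y)$ is the overlap of two replicas drawn independently given $Y$, minus the overlap of two independent replicas. For $0<\varepsilon\le C(0)$, the *configurational entropy* is

$$s_c(\varepsilon)=\inf\{s(Y):G(Y)\ge\varepsilon\}.$$

This is a rate–distortion function [16].

Finally, let $X_{\sim i,r}$ denote the variables at distance larger than $r$ from $i$. The *point-to-set length* is $\ell(\varepsilon)=\min\{r\ge0:G_{\rm ps}(r)<\varepsilon\}$, where

$$G_{\rm ps}(r)=\frac1N\sum_{i,\alpha}\operatorname{Var}\,\mathbb P(X_i=\alpha\mid X_{\sim i,r}).$$

Within a factor $|\mathcal X|$, this is the site average of the function $G^{(3)}_i(r)$ of [6].

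### 2.3 The inequalities

**Theorem 1.** *For any distribution, any irreducible reversible dynamics and any label,*

$$G(Y)\le32\int_0^\infty\min\Big\{b(\theta),\ \sqrt{s(Y)\,\overline\chi_4(\theta)}\Big\}\,\frac{d\theta}\theta. \tag{3}$$

*Consequently, for $0<\varepsilon\le C(0)$ and $w=w(\varepsilon/64)$,*

$$w^2\,\chi_4^*\;s_c(\varepsilon)\ge(\varepsilon/64)^2. \tag{4}$$

**Theorem 2.** *Suppose in addition that the model has range $R$ in dimension $d$. Then, with $w=w(\varepsilon/64)$ and $K=2^{12}\varepsilon^{-2}dR\log|\mathcal X|$,*

$$\ell(\varepsilon)\le K\,w^2\chi_4^*\le K\,w^2(2\xi_4+1)^d.$$

The next result bounds $\chi_4$ at each given time, with no smoothing and no static quantity.

**Theorem 3.** *Consider a model of range $R$ in dimension $d\ge2$, with a reversible dynamics. Assume that:*

- *$|\log\psi_a|\le J$ for all $a$;*
- *each site belongs to at most $\Delta$ sets $\partial a$;*
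- *$\kappa(x,x')\ge\kappa_0>0$ whenever $x$ and $x'$ differ at exactly one site.*

*Then there is $c>0$, depending only on $d,R,J,\Delta,\kappa_0,|\mathcal X|$, such that*

$$\chi_4(t)\ge c\,\big(tC'(t)\big)^2(\log t)^{1/(d-1)}\qquad\text{for all }t\ge2.$$

In particular, if $C$ has logarithmic slope $|tC'(t)|\ge\eta$ at a time $t\ge2$, then

$$t\le\exp\big\{(\chi_4(t)/c\eta^2)^{d-1}\big\}.$$

This is an analogue of the upper bound of [6], with a four-point function in place of the point-to-set correlation.

### 2.4 Problems and generalizations

The proofs use only the variance of $Q(t)$ at fixed initial condition. The lower bounds on $\chi_4$ therefore hold for its part generated by thermal noise.

Appendix C extends Theorem 1 to general state spaces and to reducible dynamics, at the price of a term involving $C(\infty)$. It also gives a version of Theorem 2 for repulsive particles in the continuum, including hard spheres.

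Newtonian dynamics is not covered, since the proofs need a symmetric generator. We do not know whether the exponent $1/(d-1)$ in Theorem 3 is optimal, or whether $w^2$ can be replaced by $w$ in (4). Unlike the bounds of [6], ours concern site averages.

## 3 Alternative definitions of configurational entropy

The configurational entropy is commonly estimated by counting states, by pinning variables [17], or by coupling two replicas [18]. Each method gives an upper bound on $s_c$, so (4) applies to all three.

**Proposition 1.** *Let $\varepsilon>0$.*

1. *Partition the configurations into at most $e^{N\Sigma}$ states, and let $Y$ be the state containing $X$. If $G(Y)\ge\varepsilon$, then $s_c(\varepsilon)\le\Sigma$.*
2. *If $\Lambda\subseteq V$ and $G(X_\Lambda)\ge\varepsilon$, then $s_c(\varepsilon)\le N^{-1}|\Lambda|\log|\mathcal X|$.*
3. *Let $X'\in\mathcal X^V$ be coupled to $X$, and let $D$ denote relative entropy. Suppose that*
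$$\sum_{i,\alpha}\operatorname{Cov}\big(\mathbb I(X_i=\alpha),\mathbb I(X'_i=\alpha)\big)\ge N\varepsilon,\qquad \mathbb E\,D\big(\mathrm{Law}(X'|X)\,\|\,\mu\big)\le N\Sigma .$$
*Then $G(X')\ge\varepsilon^2$ and $s_c(\varepsilon^2)\le\Sigma$.*

**Proof.** The first two statements follow from $I(X;Y)\le H(Y)$. For the third, condition on $X'$ and apply Cauchy–Schwarz: the sum of covariances is at most $N\sqrt{G(X')}$. Moreover $I(X;X')\le\mathbb E\,D(\mathrm{Law}(X'|X)\|\nu)$ for every distribution $\nu$. $\square$

## 4 Two examples

### 4.1 The width cannot be dropped

Let $n=2^m-1$. A *block* consists of the $n$ bits $a\cdot z$, $a\in\mathbb F_2^m\setminus\{0\}$, where $z$ is uniform in $\mathbb F_2^m$. These bits are pairwise independent. Take $n$ independent blocks and resample the $k$-th at rate $2^{-k}$.

The label $Y=X$ shows that $s_c(1/2)\le n^{-1}\log(n+1)$, which tends to zero. With $p_k=\exp(-2^{-k}t)$, block $k$ contributes

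$$(1-p_k)\,n/4+p_k(1-p_k)\,n^2/4$$

to $\operatorname{Var}Q(t)$. The terms $p_k(1-p_k)=p_k-p_{k-1}$ have sum at most one. Hence $\chi_4^*\le1/2$ for all $n$.

### 4.2 The exponents in Theorem 2 are optimal

One might expect the stronger relation $\ell\lesssim\xi_4$. It fails because part of a rearranging region can be invisible to the overlap.

**Proposition 2.** *Fix $d\ge2$. For all large $n$ there are arbitrarily large models of range $4$ in dimension $d$, with $|\mathcal X|=4$, positive weights and single-site heat-bath dynamics, such that*

$$\ell(1/20)\ge n^d,\qquad\chi_4^*\le n^d,\qquad\xi_4\le3n,\qquad w(\delta)=O(\log n)\ \text{ for each fixed }\delta>0.$$

The temperature of these models tends to zero as $n\to\infty$. This is permitted in Theorem 2, whose constant does not depend on the interaction strength. The construction is in Appendix B.

## 5 Proof of Theorem 1

Let $\mathcal L$ be the generator and $P_t=e^{t\mathcal L}$, so that $\overline P_\theta=(1-\theta\mathcal L)^{-1}$. These operators act entrywise on vector- or matrix-valued functions of the configuration. For such functions put $(A,B)=\langle\operatorname{tr}A^{\sf T}B\rangle$.

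For a function of a transition $x\to x'$, put

$$[\varphi]=\sum_{x,x'}\mu(x)\kappa(x,x')\varphi(x,x').$$

This is invariant under the exchange of $x$ and $x'$. Inside it we write $A=A(x)$, $A'=A(x')$ and $\nabla A=A'-A$. Detailed balance gives

$$(A,-\mathcal LB)=\tfrac12\big[\operatorname{tr}\nabla A^{\sf T}\nabla B\big]. \tag{5}$$

Let $f(x)$ be the column vector $(\mathbb I(x_i=\alpha))_{i,\alpha}$, so that $Q(t)=f(x(0))\cdot f(x(t))$. Set $f_t=P_tf$ and $g_\theta=\overline P_\theta f$. Differentiating $N\overline C(\theta)=(f,\overline P_\theta f)-|\langle f\rangle|^2$ gives

$$\theta\,\big[|\nabla g_\theta|^2\big]=2Nb(\theta). \tag{6}$$

### 5.1 A variational lower bound on $\chi_4$

**Lemma 1.** *Let $W(x)$ be positive semidefinite matrices, not all zero, and let $g=g_\theta$. Then*

$$N\overline\chi_4(\theta)\ge\frac\theta4\big[|\nabla g|^4\big]+\frac{\theta^2\,[\nabla g^{\sf T}W\nabla g]^2}{(W,(1-\theta\mathcal L)W)}.$$

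**Proof.** Let $F=ff^{\sf T}$. For a vector-valued function $u$, let $\Gamma(u)(x)=\sum_{x'}\kappa(x,x')\nabla u\nabla u^{\sf T}$, so that $(A,\Gamma(u))=[\nabla u^{\sf T}A\nabla u]$. Differentiating $P_{t-t'}(f_{t'}f_{t'}^{\sf T})$ in $t'$, we get

$$P_tF-f_tf_t^{\sf T}=\int_0^tP_{t-t'}\Gamma(f_{t'})\,dt'. \tag{7}$$

The left side is the covariance matrix of $f(x(t))$ given $x(0)$. Pairing it with $F$ yields

$$N\chi_4(t)\ge\big\langle\operatorname{Var}(Q(t)\mid x(0))\big\rangle=\int_0^t\big(P_{t-t'}F,\Gamma(f_{t'})\big)\,dt'. \tag{8}$$

Let $\overline\Phi$ and $\overline\Gamma$ be the exponential averages of $f_tf_t^{\sf T}$ and $\Gamma(f_t)$. Averaging (8) gives $N\overline\chi_4\ge\theta(\overline P_\theta F,\overline\Gamma)$. Averaging (7) gives $\overline P_\theta F=\overline\Phi+\theta\overline P_\theta\overline\Gamma$. Therefore

$$N\overline\chi_4\ge\theta\,(\overline\Phi,\overline\Gamma)+\theta^2(\overline\Gamma,\overline P_\theta\overline\Gamma).$$

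By Jensen's inequality, $\overline\Phi\succeq gg^{\sf T}$ and $\overline\Gamma\succeq\Gamma(g)$ in the semidefinite order. For the first term, this gives

$$(\overline\Phi,\overline\Gamma)\ge\big[(g\cdot\nabla g)^2\big]=\tfrac12\big[(g\cdot\nabla g)^2+(g'\cdot\nabla g)^2\big]\ge\tfrac14\big[|\nabla g|^4\big].$$

For the second term, $W\succeq0$ and Cauchy–Schwarz give

$$[\nabla g^{\sf T}W\nabla g]^2\le(W,\overline\Gamma)^2\le(W,(1-\theta\mathcal L)W)\,(\overline\Gamma,\overline P_\theta\overline\Gamma).\qquad\square$$

Thus $\chi_4$ is large if $g$ makes large jumps, or if it moves within a slowly varying subspace of low dimension. We next use the label to construct such a subspace.

### 5.2 The test matrix

Write $G=G(Y)$ and $I=I(X;Y)=Ns$. We may assume $G>0$, and then $I>0$. Take $x(0)=X$, with the later trajectory independent of $Y$ given $X$. Define

$$m(y)=\mathbb E(f(X)\mid Y=y)-\langle f\rangle,\qquad p_\theta(y|x)=\mathbb P(Y=y\mid x(\theta)=x),$$

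$$u_\theta=\sum_yp_\theta(y|\cdot)\,m(y),\qquad B_\theta=\sum_yp_\theta(y|\cdot)\,m(y)m(y)^{\sf T}.$$

By reversibility $p_\theta=P_\theta p_0$, and likewise for $u_\theta$ and $B_\theta$. Since $\mathbb E|m(Y)|^2=NG$, we have

$$\langle u_0\rangle=0,\qquad(u_0,u_0)\le NG,\qquad(u_0,f)=\langle\operatorname{tr}B_\theta\rangle=NG. \tag{9}$$

Set

$$\lambda=\frac{NG}{2I},\qquad S_\theta=B_\theta+\lambda,\qquad W_\theta=B_\theta S_\theta^{-1}=1-\lambda S_\theta^{-1}.$$

The matrix $W_\theta$ is a smoothed projection onto the eigenvectors of $B_\theta$ with eigenvalue above $\lambda$.

To each transition we attach two numbers, omitting the index $\theta$:

$$h=\sum_y\frac{(p'(y)-p(y))^2}{p'(y)+p(y)},\qquad j=\operatorname{tr}\big((S'-S)(S^{-1}-S'^{-1})\big).$$

Let $\rho_k$ be the eigenvalues of $S^{-1/2}S'S^{-1/2}$, and let $\|\cdot\|$ be the Frobenius norm. Then

$$j=\sum_k\frac{(\rho_k-1)^2}{\rho_k}=\big\|S^{-1/2}(S'-S)S'^{-1/2}\big\|^2. \tag{10}$$

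**Lemma 2.** *For every $\theta_0\ge0$,*

$$\int_0^\infty\big[|\nabla u_\theta|^2\big]d\theta\le NG,\qquad\int_{\theta_0}^\infty[h_\theta]\,d\theta\le I(Y;x(\theta_0)),\qquad\int_0^\infty[j_\theta]\,d\theta\le4I.$$

*Moreover, for every $\theta>0$,*

$$(W_\theta,(1-\theta\mathcal L)W_\theta)\le\tfrac12I+\tfrac12\theta[j_\theta].$$

**Proof.** By (5), $\frac d{d\theta}(u_\theta,u_\theta)=-[|\nabla u_\theta|^2]$. With (9) this gives the first bound.

For the second, use $(a'-a)\log(a'/a)\ge2(a'-a)^2/(a'+a)$ to obtain

$$\frac d{d\theta}I(Y;x(\theta))=\frac d{d\theta}\sum_y\langle p_\theta\log p_\theta\rangle=-\frac12\sum_y\big[\nabla p_\theta\,\nabla\log p_\theta\big]\le-[h_\theta].$$

For the third,

$$\frac d{d\theta}\big\langle\log\det(S_\theta/\lambda)\big\rangle=(S_\theta^{-1},\mathcal LS_\theta)=\tfrac12[j_\theta].$$

The quantity being differentiated lies between $0$ and $\langle\operatorname{tr}B_\theta\rangle/\lambda=2I$, which gives the bound.

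Finally, $W^2\preceq B/(4\lambda)$, so $(W,W)\le I/2$. Also $\nabla W=\lambda S^{-1}(S'-S)S'^{-1}$. Since $S,S'\succeq\lambda$, equation (10) gives $\|\nabla W\|^2\le j$. The last claim now follows from (5). $\square$

The next lemma says that an increment of $u$ is either captured by $W$ or paid for by $h$ and $j$.

**Lemma 3.** *For every transition and every vector $v$,*

$$|\nabla u\cdot v|\le\big(|\nabla u|+\sqrt{2\lambda h}\,\big)\sqrt{\mathcal D(v)},\qquad\text{where}\quad\mathcal D(v)=v^{\sf T}Wv+\sqrt{2j}\,|v|^2.$$

**Proof.** If $j>1/2$, then $\mathcal D(v)\ge|v|^2$ and the claim is immediate.

Suppose $j\le1/2$. By (10), every $\rho_k$ is at most $2$, and so $(\rho_k-1)^2\le2j$. Hence

$$B'-B=S'-S\preceq\sqrt{2j}\,S.$$

Write $v=Wv+z$ with $z=\lambda S^{-1}v$. Since $W^2\preceq W$, we have $|\nabla u\cdot Wv|\le|\nabla u|\sqrt{v^{\sf T}Wv}$.

For the other part, Cauchy–Schwarz in the sum over $y$ gives

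$$|\nabla u\cdot z|^2=\Big(\sum_y(p'(y)-p(y))\,m(y)\cdot z\Big)^2\le h\;z^{\sf T}(B+B')z. \tag{11}$$

The matrices $B,S,W$ commute and $S\succeq\lambda$. Therefore $z^{\sf T}Bz\le\lambda\,v^{\sf T}Wv$ and $z^{\sf T}Sz\le\lambda|v|^2$. It follows that

$$z^{\sf T}(B+B')z\le2z^{\sf T}Bz+\sqrt{2j}\,z^{\sf T}Sz\le2\lambda\,\mathcal D(v).$$

Adding the two parts proves the lemma. $\square$

### 5.3 Conclusion

For each eigenvalue $\omega>0$ of $-\mathcal L$,

$$\int_0^\infty\frac{\omega e^{-\theta\omega}}{1+\theta\omega}\,d\theta=\int_0^\infty\frac{e^{-a}}{1+a}\,da=:\gamma,$$

and $\gamma\ge1/2$ by Jensen's inequality. The chain is irreducible and $\langle u_0\rangle=0$, so $u_0$ is orthogonal to the kernel of $\mathcal L$. Hence (5) and (9) give

$$\int_0^\infty[\nabla u_\theta\cdot\nabla g_\theta]\,d\theta=2\gamma\,(u_0,f)\ge NG. \tag{12}$$

Apply Lemma 3 with $v=\nabla g_\theta$, and write $\mathcal D_\theta=\mathcal D(\nabla g_\theta)$. The lemma also holds, trivially, with $|v|^2$ in place of $\mathcal D(v)$. By Cauchy–Schwarz and Lemma 2, the left side of (12) is therefore at most $(\sqrt{NG}+\sqrt{2\lambda I})\sqrt{\mathcal M}$, where

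$$\mathcal M=\int_0^\infty\min\big\{[\mathcal D_\theta],\,[|\nabla g_\theta|^2]\big\}\,d\theta.$$

Since $2\lambda I=NG$, we obtain

$$NG\le4\mathcal M. \tag{13}$$

Let $A_1$ and $A_2$ be the two terms on the right side of Lemma 1, with $W=W_\theta$. Cauchy–Schwarz and Lemma 2 give

$$\theta[\mathcal D_\theta]\le\sqrt{8\theta[j_\theta]\,A_1}+\sqrt{\big(\tfrac12I+\tfrac12\theta[j_\theta]\big)A_2}\le\sqrt{N\overline\chi_4}\,\sqrt{\tfrac12I+\tfrac{17}2\theta[j_\theta]}.$$

Put $k(\theta)=(\theta[j_\theta]/4I)^{1/2}$. The last bound implies

$$\theta[\mathcal D_\theta]\le N\sqrt{s\overline\chi_4}\,(1+6k).$$

Let $\phi=\min\{b,\sqrt{s\overline\chi_4}\}$, and take $L^p$ norms with respect to $d\theta/\theta$. Lemma 2 says that $\|k\|_2\le1$. Together with (6), this yields

$$\mathcal M\le N\int_0^\infty\phi\,(2+6k)\,\frac{d\theta}\theta\le N\big(2\|\phi\|_1+6\|\phi\|_2\big). \tag{14}$$

It remains to compare the two norms. The function $\theta b(\theta)$ is a non-negative combination of terms $\theta^2\omega/(1+\theta\omega)^2$, so it is non-decreasing. The same is true of $\theta\overline\chi_4(\theta)=\int_0^\infty\chi_4(t)e^{-t/\theta}dt$. Thus $\theta\phi(\theta)$ is non-decreasing, and

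$$\phi(\theta)=\int_\theta^\infty\theta\phi(\theta)\frac{d\theta'}{\theta'^2}\le\int_\theta^\infty\phi(\theta')\frac{d\theta'}{\theta'}\le\|\phi\|_1.$$

It follows that $\|\phi\|_2\le\|\phi\|_1$. Now (13) and (14) give $G\le32\|\phi\|_1$, which is (3).

To deduce (4), bound $\phi$ by $\sqrt{s\chi_4^*}$ on a set $E$ as in the definition of $w(\delta)$, and by $b$ outside it. This gives

$$G\le32\big(\delta+w(\delta)\sqrt{s\chi_4^*}\,\big).$$

Take $\delta=\varepsilon/64$, and take the infimum over labels with $G\ge\varepsilon$. $\square$

## 6 Proof of Theorem 2

We cut the system into cavities, as in the mosaic argument of [3], and use their walls as the label.

For an integer $L\ge1$ and a shift $z\in\{0,\dots,L-1\}^d$, define the *walls*

$$\Lambda=\{i\in V:\ (i_k-z_k)\bmod L<R\text{ for some }k\}.$$

Averaging over $z$ shows that some shift has $|\Lambda|\le dRN/L$. Fix such a shift.

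The rest of $V$ splits into *cells*, each contained in a cube with at most $L$ sites per side. Distinct cells are at distance larger than $R$. Hence, given $X_\Lambda$, the cells are independent.

If $i$ lies in a cell $U$, then $\mathbb P(X_i=\alpha|X_\Lambda)=\mathbb P(X_i=\alpha|X_{V\setminus U})$, and $X_{V\setminus U}$ determines $X_{\sim i,L-1}$. If $i\in\Lambda$, then $X_\Lambda$ determines $X_i$. In both cases the contribution of $i$ to $G(X_\Lambda)$ is at least its contribution to $G_{\rm ps}(L-1)$. Therefore

$$G(X_\Lambda)\ge G_{\rm ps}(L-1).$$

We may assume $\ell(\varepsilon)\ge1$. Taking $L=\ell(\varepsilon)$ and applying Proposition 1, we get

$$s_c(\varepsilon)\le\frac{dR\log|\mathcal X|}{\ell(\varepsilon)}.$$

With (4), this proves the first inequality.

Each covariance $\operatorname{Cov}(q_i,q_j)$ is at most $1/4$. By the definition of $\xi_4$, we have $\chi_4^*\le\frac14(2\xi_4+1)^d+\frac12\chi_4^*$. This proves the second inequality. $\square$

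## 7 Proof of Theorem 3

Let $I(t)=I(x(0);x(t))$. The first lemma is an instance of the thermodynamic uncertainty relation for relaxation [14]. We include a short proof.

**Lemma 4.** *For any irreducible reversible dynamics, $N\,(tC'(t))^2\le2\,I(t/2)\,\chi_4(t)$.*

**Proof.** Take $Y=X$. Inequality (11) holds for any choice of the vectors $m(y)$ and $z$. With $m=f$ we have $u_\theta=f_\theta$ and $B_\theta=P_\theta F$. Taking $z=\nabla f_{t-\theta}$, we get for $0<\theta<t$

$$N|C'(t)|=\tfrac12[\nabla f_\theta\cdot\nabla f_{t-\theta}]\le\tfrac12\sqrt{[h_\theta]}\ \sqrt{2\,\big(P_\theta F,\Gamma(f_{t-\theta})\big)}.$$

Integrate over $\theta\in(t/2,t)$. Cauchy–Schwarz, Lemma 2 and (8) give

$$tN|C'(t)|\le\sqrt{2\,I(t/2)\,N\chi_4(t)}.\qquad\square$$

The second lemma says that a finite-dimensional system cannot store an extensive amount of information for long. It is a quantitative form of Holley's free energy argument [19].

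**Lemma 5.** *Under the hypotheses of Theorem 3 there is a constant $K_1>0$, depending on the same parameters as $c$, such that for all integers $L\ge1$,*

$$I(t)\le N\log|\mathcal X|\,\Big(\frac{dR}L+\exp\big\{-t\,e^{-K_1L^{d-1}}\big\}\Big).$$

**Proof.** Let $\varrho$ be the density, with respect to $\mu$, of the law of $x(t)$ given $x(0)$. Write $\mathbb E$ for the average over $x(0)$, and put

$$\operatorname{Ent}_\pi\varrho=\pi(\varrho\log\varrho)-\pi(\varrho)\log\pi(\varrho).$$

Then $I(t)=\mathbb E\operatorname{Ent}_\mu\varrho$, and

$$-I'(t)=\tfrac12\mathbb E[\nabla\varrho\,\nabla\log\varrho]\ge2\,\mathbb E\big[(\nabla\sqrt\varrho)^2\big].$$

Take the walls and cells of Section 6. Let $\mu_U$ be the conditional law of a cell $U$ given its complement. The chain rule and the subadditivity of entropy for product measures give

$$I(t)\le I(x(0);x_\Lambda(t))+\mathbb E\sum_U\big\langle\operatorname{Ent}_{\mu_U}\varrho\big\rangle.$$

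The first term is at most $|\Lambda|\log|\mathcal X|$.

For the second term, any positive distribution $\pi$ on a finite set satisfies

$$\operatorname{Ent}_\pi\varrho\le\big(2+\log(1/\pi_{\min})\big)\operatorname{Var}_\pi\sqrt\varrho,$$

by [20, Theorem A.1]. For $\pi=\mu_U$ we have $\log(1/\pi_{\min})\le L^d(2\Delta J+\log|\mathcal X|)$. With the lexicographic order on $U$, Lemma 6 of Appendix A bounds the variance, with $M=J\Delta(2R+1)L^{d-1}$.

Single-site rates are at least $\kappa_0$, and powers of $L$ can be absorbed into the exponential because $d\ge2$. Hence

$$\sum_U\big\langle\operatorname{Ent}_{\mu_U}\varrho\big\rangle\le e^{K_1L^{d-1}}\big[(\nabla\sqrt\varrho)^2\big].$$

We have shown that

$$I(t)\le|\Lambda|\log|\mathcal X|-e^{K_1L^{d-1}}I'(t).$$

The claim follows from Grönwall's lemma and $I(0)\le N\log|\mathcal X|$. $\square$

Now take $L=\lfloor(\log t/2K_1)^{1/(d-1)}\rfloor$. If $L\ge1$, Lemma 5 gives

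$$I(t/2)\le N\log|\mathcal X|\,\big(dR/L+e^{-\sqrt t/2}\big).$$

If $L=0$, then $t$ is bounded and we use $I(t/2)\le N\log|\mathcal X|$. In both cases $I(t/2)\le K_2N(\log t)^{-1/(d-1)}$ for a constant $K_2$. Lemma 4 completes the proof. $\square$

## Appendix A. A Poincaré inequality in a finite region

The following is the standard canonical path bound; see [21]. We write $z'\sim z$ if the two configurations differ at exactly one site.

**Lemma 6.** *Let $\pi\propto\prod_a\psi_a$ be a positive distribution on $\mathcal X^U$. Order the sites of $U$. Suppose that, for every $k$, the factors involving both a site $\le k$ and a site $>k$ satisfy $\sum_a\|\log\psi_a\|_\infty\le M$. Then*

$$\operatorname{Var}_\pi\varphi\le\tfrac12|U|\,e^{4M}\sum_z\pi(z)\sum_{z'\sim z}(\varphi(z')-\varphi(z))^2.$$

**Proof.** Given configurations $x$ and $y$, let $z^k=(y_{\le k},x_{>k})$ and $\tilde z^k=(x_{\le k},y_{>k})$. Then

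$$\operatorname{Var}_\pi\varphi\le\tfrac12|U|\sum_k\sum_{x,y}\pi(x)\pi(y)\big(\varphi(z^k)-\varphi(z^{k-1})\big)^2.$$

The map $(x,y)\mapsto(z^{k-1},\tilde z^{k-1})$ is a bijection. Only the factors crossing the cut change under it, so $\pi(x)\pi(y)\le e^{4M}\pi(z^{k-1})\pi(\tilde z^{k-1})$. The configurations $z^k$ and $z^{k-1}$ differ at most at site $k$. Bound the square by its sum over all values at that site, and then sum over $\tilde z^{k-1}$. $\square$

## Appendix B. Proof of Proposition 2

**Construction.** Tile $\mathbb Z^d$ by the cubes $nz+\{0,\dots,n-1\}^d$, $z\in\mathbb Z^d$. Number the $n^{d-1}$ lines in direction $e_1$ through each cube, in the same way for all cubes. To the cube $z$ we associate a tree with two parts:

- Its *head* is a Hamiltonian path of the cube.
- Its *tail* is a straight path of $n^d$ further vertices along line number $z_1\bmod n^{d-1}$. It starts at the first point of that line in the cube, where it is joined by an edge to the head vertex at the same point.

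Every point $y\in\mathbb Z^d$ then carries exactly one head vertex and one tail vertex. Represent $y$ by the three sites $(3y_1+k,y_2,\dots,y_d)$, $k=0,1,2$, with variables in $\mathbb Z_4$.

The head vertex owns the site $i$ with $k=0$, and we put $\zeta=x_i$. The tail vertex owns the other two sites $i,i'$, and we put $\zeta=x_i-x_{i'}$. In both cases write $\zeta=(1-\sigma)+l$, with a spin $\sigma=\pm1$ and a bit $l\in\{0,1\}$.

Take any finite collection of these trees, and let

$$\mu\propto\exp\Big(\beta\sum_{\text{edges}}\sigma\sigma'\Big),\qquad\beta=d\log n.$$

The range is $4$. Each site is updated at rate one by the heat-bath rule.

**Susceptibility.** The trees evolve independently and have $3n^d$ sites each. Hence $\chi_4^*\le3n^d/4$.

**Point-to-set length.** The edge products $\sigma\sigma'$ are independent. So all spins of a tree agree with probability at least $1-2n^{-d}$.

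For large $n$, the end of the tail is at distance more than $n^d$ from every head site. If $r\le n^d$, each head site therefore contributes $1/4-o(1)$ to $NG_{\rm ps}(r)$. One third of the sites are head sites, so $\ell(1/20)\ge n^d$.

**Width.** Order the sites of a tree along the head and then along the tail. Lemma 6 applies with $M=2\beta$, and the rates are at least $e^{-6\beta}/4$. The inverse spectral gap is thus at most $12n^{15d}$. By (2), $w(\delta)=O(\log n)$.

**Dynamical length.** If two sites $i,j$ of the same tree are at distance $r>3n$, then one of them, say $i$, lies in the tail. We claim that

$$|\operatorname{Cov}(q_i(t),q_j(t))|\le Ke^{-cr}\qquad\text{for all }t, \tag{15}$$

where here and below the constants do not depend on $n$.

An update at a vertex flips $\sigma$ with a probability depending only on the adjacent edge products. It also replaces $l$ by a fresh fair bit. A flip adds $2$ to $\zeta$ modulo $4$, whatever its direction. Thus $q_i(t)$ and $q_j(t)$ are functions of the initial edge products, the initial bits and the marked Poisson clocks, all of which are independent.

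First let $t\le c_1r$, with $c_1$ small. The two overlaps agree with functions of disjoint sets of these variables, unless a path of at least $c_2r$ successive updates at adjacent vertices ends at $i$ or $j$ before time $t$. By counting paths, this event has probability at most $K(Kt/r)^{c_2r}$. This proves (15) for such $t$.

Now let $t>c_1r$. Condition on all clocks, all spins, and all bits except those at the vertex owning $i$. This fixes $q_j(t)$.

Let $A$ be the number of times that two consecutive updates of this vertex in $[0,t]$ occur at different sites. The difference $x_i(t)-x_i(0)$ is, up to a sign, the sum of the increments of $\zeta$ over the updates of $i$. This sum contains at least $A$ independent fair bits with coefficients $\pm1$.

The non-trivial Fourier coefficients of a fair bit on $\mathbb Z_4$ have modulus at most $2^{-1/2}$. Hence the conditional mean of $q_i(t)$ is within $2^{-A/2}$ of $1/4$. Given the Poisson number $m$ of updates, $A$ is binomial with parameters $(m-1)_+$ and $1/2$. The covariance is therefore at most $\mathbb E\,2^{-A/2}\le Ke^{-ct}$ in absolute value. This completes the proof of (15).

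By (15), pairs at distance more than $3n$ contribute $o(1)$ to $\chi_4(t)$, uniformly in $t$. On the other hand, Theorem 2 and the bounds on $\ell$ and $w$ give $\chi_4^*\to\infty$. So $\xi_4\le3n$ for large $n$. $\square$

## Appendix C. General state spaces and particle systems

Let $X$ now have law $\mu$ on a standard Borel space, and let the variables $x_i\in\mathcal X$ be measurable functions of $X$. Consider any stationary reversible Markov process whose semigroup is strongly continuous on $L^2(\mu)$. It need not be ergodic, so $C(\infty)$ may be positive. The definitions of Section 2.2 are unchanged.

**Proposition 3.** *In this setting, every label satisfies*

$$\sqrt{G(Y)}\le\sqrt{C(\infty)}+\Big(32\int_0^\infty\min\big\{b,\sqrt{s(Y)\overline\chi_4}\big\}\frac{d\theta}\theta\Big)^{1/2}.$$

**Proof.** First replace $\mathcal L$ by the bounded generator $(P_\eta-1)/\eta$, which has the same kernel. The weights $\mu(x)\kappa(x,x')$ become $\eta^{-1}$ times the symmetric joint law of the process at times $0$ and $\eta$.

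Lemmas 1 to 3 hold with integrals in place of sums. In the second bound of Lemma 2, differentiate $(p+a)\log(p+a)$ and then let $a\downarrow0$.

Irreducibility was otherwise used only in (12). Let $\Pi$ be the projection onto the kernel of $\mathcal L$. The left side of (12) now equals

$$2\gamma\,(u_0,f-\Pi f)\ge2\gamma N\big(G-\sqrt{G\,C(\infty)}\,\big).$$

The rest of Section 5 gives the claim for the bounded generator.

Now let $\eta\to0$. We have $N\chi_4(t)=(F,P_tF)-(f,P_tf)^2$, so the spectral theorem shows that $\overline\chi_4$ and $b$ converge pointwise. The integral $\int b\,d\theta/\theta=C(0)-C(\infty)$ does not depend on $\eta$. By Scheffé's lemma, $b$ converges in $L^1(d\theta/\theta)$. Since the minimum is dominated by $b$, its integral converges as well. $\square$

As an application, consider a grand-canonical gas of activity $z$ in a union of $N$ unit cubes indexed by $V\subset\mathbb Z^d$. Assume that the pair potential is non-negative, possibly infinite, and vanishes beyond distance $R$. Let $x_i$ be a function of the particles in cube $i$, such as the indicator that the cube is occupied. Define $\ell$ by conditioning on all particles in the cubes at distance more than $r$ from $i$.

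**Proposition 4.** *For this gas, and any dynamics as in Proposition 3 with $C(\infty)\le\varepsilon^2/4$,*

$$\ell(\varepsilon)\le3\cdot2^{16}\,\varepsilon^{-4}\,dR\,(z+\log|\mathcal X|)\;w(\varepsilon^2/256)^2\,\chi_4^*.$$

**Proof.** Take walls $\Lambda$ of period $L=\ell(\varepsilon)\ge1$. Let $\Lambda_1$ be the set of cubes outside $\Lambda$ within distance $R$ of it. Choose the shift so that $|\Lambda|+|\Lambda_1|\le3dRN/L$.

Obtain $X'$ from $X$ by keeping the particles in $\Lambda$ and resampling the others. Let $Y=(x_i(X'))_{i\in V}$. As in Section 6, the excess overlap of $X$ and $X'$ is at least $\varepsilon$. The argument of Proposition 1(3) then gives $G(Y)\ge\varepsilon^2$.

Let $Z_A$ be the partition function in a region $A$ with free boundary. Since the potential is non-negative, the conditional law of $X'_{\Lambda^c}$ given $X$ has density at most

$$Z_{\Lambda^c}/Z_{\Lambda^c\setminus\Lambda_1}\le e^{z|\Lambda_1|}$$

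with respect to the free Gibbs measure on $\Lambda^c$. Therefore

$$I(X;Y)\le|\Lambda|\log|\mathcal X|+z|\Lambda_1|\le\frac{3dRN\,(z+\log|\mathcal X|)}L.$$

Proposition 3 gives $\varepsilon^2/4\le32\big(\delta+w(\delta)\sqrt{s(Y)\chi_4^*}\,\big)$. Taking $\delta=\varepsilon^2/256$ proves the claim. $\square$
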